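\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{defi}{Definition}
\numberwithin{equation}{section}

\newcommand{\LL}{\mathcal L}
\newcommand{\NN}{\mathcal N}
\newcommand{\ve}{\varepsilon}

\title[Cost of flow preserving controls]{Two Thresholds for the Cost of Flow Preserving Controls in the Sabra Shell Model of Turbulence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Biswas and Dharmatti confine solutions of the sabra shell model to a convex set by a feedback taken from its normal cone. We determine when the cost $\int_0^T|g|^2dt$ of a confining control $g$ stays bounded as the viscosity $\nu$ tends to zero. The set is a Sobolev ball of order $s>0$, the parameters lie in the three-dimensional range, and the cost is the worst case over initial states in the ball and forces of bounded size. The least possible cost is bounded if and only if $s\ge1/3$, and otherwise has order $\nu^{-(1-3s)/(1+s)}$. The cost of the normal cone feedback is bounded if and only if $s\ge1/2$, so their helicity ball is the limiting case. For $1/3<s<1/2$ this cost has order $\nu^{-(2-4s)/(1+s)}$, attained by a stationary Kolmogorov cascade whose force tends to zero. The same gap occurs for the enstrophy ball of the Navier--Stokes equations on the three-dimensional torus: the least cost is bounded, while the worst-case cost of the normal cone feedback is at least $c\nu^{-1/16}$.
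\end{abstract}

\maketitle

\section{Introduction}

Shell models describe the turbulent cascade with one complex amplitude for each scale. The sabra model of L'vov et al.\ \cite{Lvov} has wave numbers $k_n=\lambda^n$, $\lambda>1$, and equations
\begin{equation}\label{sabra}
\frac{du_n}{dt}=i\big(ak_{n+1}u_{n+2}u_{n+1}^*+bk_nu_{n+1}u_{n-1}^*-ck_{n-1}u_{n-1}u_{n-2}\big)-\nu k_n^2u_n+f_n+g_n
\end{equation}
for $n\ge1$, with $u_{-1}=u_0=0$. Here $\nu>0$ is the viscosity, $f$ is a given force and $g$ is the control. Throughout we work in the three-dimensional range of parameters,
\begin{equation}\label{range}
a=1,\qquad b=\theta-1,\qquad c=-\theta,\qquad 0<\theta<1,
\end{equation}
which contains the standard choice $\theta=1/2$. Constantin, Levant and Titi proved global well-posedness in \cite{CLT}. In \cite{CLT2} they studied the inviscid model, where Onsager's exponent $1/3$ governs the conservation of energy.

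Biswas and Dharmatti \cite{BD} studied controls that keep the solution of \eqref{sabra} in a closed convex set $K$. Their feedback vanishes inside $K$ and pushes along the inward normal on the boundary. The construction is due to Barbu and Sritharan \cite{BS} for the Navier--Stokes equations. It has been extended to general potentials by Lefter \cite{Lefter} and to damped flows by Gautam, Kinra and Mohan \cite{GKM}. These works fix the viscosity and prove that the feedback exists. We know of no published lower bound for its cost as $\nu\to0$, and of no comparison with the cheapest control that does the same job.

We make this comparison for the balls
\[
K_s=\Big\{u:\ \sum_n k_n^{2s}|u_n|^2\le\rho^2\Big\},\qquad s>0.
\]
The two examples in \cite{BD} are the enstrophy ball $K_1$ and the helicity ball $K_{1/2}$. Let $\LL$ be the least value of $\int_0^T|g|^2dt$ among controls that keep the solution in $K_s$, and let $\NN$ be the value for the normal cone feedback. Both are taken in the worst case over initial states in $K_s$ and forces with $|f(t)|\le F$. Their orders as $\nu\to0$ are as follows.
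\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c}
 & \LL & \NN\\ \hline
0<s<1/3 & \nu^{-(1-3s)/(1+s)} & \text{unbounded}\\
s=1/3 & \text{bounded} & \nu^{-1/2}\ \text{up to logarithms}\\
1/3<s<1/2 & \text{bounded} & \nu^{-(2-4s)/(1+s)}\\
s\ge1/2 & \text{bounded} & \text{bounded}
\end{array}
\]
Thus in both examples of \cite{BD} the feedback is bounded uniformly in $\nu$, and this fails for every ball of lower order. For $1/3\le s<1/2$ the failure is due to the feedback law and not to the constraint.

The exponents have a simple meaning. For a state in $K_s$, viscosity dominates above the wave number $\kappa=\nu^{-1/(1+s)}$. An eddy at this scale has amplitude $\kappa^{-s}$ and lifetime $\kappa^{s-1}$, and a control of size $\kappa^{1-2s}$ is needed to stop it. A good control pays for this once, at cost $\kappa^{1-3s}$. The normal cone feedback hardly acts on the larger eddies that feed this one, so it may have to pay $\kappa^{2-4s}$ in every unit of time.

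To prove that it does, we construct a stationary solution of the closed loop with an arbitrarily long Kolmogorov range. Stationary cascades of the closely related GOY model, and their oscillations of period three, were studied numerically and asymptotically in \cite{BLLP,KLWB,SKL}; see also \cite{Mail}. For the dyadic model there are rigorous results in \cite{CF}. We need existence in the presence of a second damping term, with bounds uniform in $\nu$. Existence comes from a shooting argument of Wa\.zewski type; compare \cite{BFM} for the dyadic model. The bounds come from a maximum principle.

We also show that the gap between $\LL$ and $\NN$ is present in the original setting of \cite{BS}. For the Navier--Stokes equations on the three-dimensional torus and the enstrophy ball, $\LL$ is bounded and $\NN\ge c\nu^{-1/16}$.

Section 2 contains the functional setting and the definitions of the two costs. Section 3 treats the least cost. Section 4 treats the normal cone feedback and ends with the two examples. Section 5 lists what remains open.

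\section{Functional setting}

Let $H=l^2(\mathbb C)$, with scalar product $(u,v)=\operatorname{Re}\sum u_nv_n^*$ and norm $|\cdot|$. Put $(Au)_n=k_n^2u_n$ and $\|u\|_s=|A^{s/2}u|$, so that $K_s=\{\|u\|_s\le\rho\}$. We write \eqref{sabra} as
\begin{equation}\label{eq}
\frac{du}{dt}+\nu Au+B(u)=f+g,\qquad u(0)=u^0 .
\end{equation}
The numbers $\lambda>1$, $\theta\in(0,1)$ and $s,\rho,F,T>0$ are fixed. From now on $c$ and $C$ denote positive constants that may depend on them, but never on $\nu$ or on the data. The symbol $\asymp$ means two-sided comparison with such constants, and $r_+=\max(r,0)$.

\begin{lem}[Properties of $B$]\label{propB}\
\begin{enumerate}
\item If $u=-ix$ with $x$ real, then
\[
B(u)_n=-i\big(k_{n+1}x_{n+1}x_{n+2}-(1-\theta)k_nx_{n-1}x_{n+1}-\theta k_{n-1}x_{n-2}x_{n-1}\big).
\]
\item There is $C_0=C_0(\lambda,s)$ such that, for all positive weights satisfying $\lambda^{-2s-1}\le w_{n+1}/w_n\le\lambda^{2s+1}$,
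\[
\sum_n w_n|B(u)_n|\,|u_n|\le C_0\sum_n w_nk_n|u_n|^3 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
The first statement is a substitution. For the second, apply $xyz\le(x^3+y^3+z^3)/3$ to each product of three neighbouring amplitudes.
\end{proof}

The Navier--Stokes equations on $\mathbb T^3=(\mathbb R/2\pi\mathbb Z)^3$ also have the form \eqref{eq}. There $H$ is the space of divergence-free $L^2$ fields of mean zero, $A=-\Delta$, and $B(u)$ is the Leray projection of $u\cdot\nabla u$. The enstrophy ball is
\[
K_{\rm NS}=\{u\in H:\ |\nabla u|\le\rho\},
\]
where $|\cdot|$ is the $L^2$ norm. The following definitions apply to both equations.

\begin{defi}
The data $(u^0,f)$ are \emph{admissible} for $K$ if $u^0\in K\cap D(A)$, $f\in W^{1,1}([0,T],H)$ and $\sup_t|f(t)|\le F$. A control $g\in L^2([0,T],H)$ is \emph{flow preserving} if \eqref{eq} has a solution $u\in W^{1,2}([0,T],H)\cap L^2([0,T],D(A))$ with $u(t)\in K$ for all $t$. The \emph{least cost} is
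\[
\LL(K,\nu)=\sup_{(u^0,f)\text{ admissible}}\ \ \inf_{g\text{ flow preserving}}\ \int_0^T|g|^2dt .
\]
\end{defi}

\begin{defi}
Let $N_K(u)=\{\xi\in H:(\xi,u-z)\ge0\text{ for all }z\in K\}$. A \emph{closed loop solution} is a pair $(u,g)$ that solves \eqref{eq} and satisfies
\[
u\in W^{1,\infty}([0,T],H)\cap L^\infty([0,T],D(A)),\quad u(t)\in K,\quad -g(t)\in N_K(u(t))\ \text{ a.e.}
\]
The \emph{feedback cost} $\NN(K,\nu)$ is the supremum of $\int_0^T|g|^2dt$ over closed loop solutions with admissible data.
\end{defi}

In both settings the data determine at most one closed loop solution, by the monotonicity of $N_K$ and Gronwall's lemma. Existence for the shell model is the first invariance theorem of Biswas and Dharmatti. We state it with the sign of $g$ that their closed loop equation requires.

\begin{thm}[{\cite[Theorem 4.1]{BD}}]\label{exist}
Let $K\subset H$ be closed and convex, with $0\in K$ and $(I+\tau A)^{-1}K\subset K$ for all $\tau>0$. For $u^0\in K\cap D(A)$ and $f\in W^{1,1}([0,T],H)$, the sabra model has a closed loop solution, and $g\in L^\infty([0,T],H)$.
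\end{thm}

The operator $(I+\tau A)^{-1}$ is diagonal with entries in $(0,1)$, so the theorem applies to every $K_s$. In particular
\begin{equation}\label{LN}
\LL(K_s,\nu)\le\NN(K_s,\nu).
\end{equation}
A vector $\xi\in H$ belongs to $N_{K_s}(u)$ exactly when $(\xi,u)=\rho\|\xi\|_{-s}$. By the case of equality in the Cauchy--Schwarz inequality, the feedback condition therefore reads
\begin{equation}\label{mu}
g=-\mu A^su,\qquad \mu(t)\ge0,\qquad \mu(t)=0\ \text{ if }\ \|u(t)\|_s<\rho .
\end{equation}
The same holds for $K_{\rm NS}$, with $s=1$.

\section{Optimal Control Problem}

We first find the least cost for the shell model. The upper bound is achieved by cancelling the force and damping finitely many shells linearly.

\begin{thm}\label{least}
For the sabra model with parameters \eqref{range} and all sufficiently small $\nu$,
\[
\LL(K_s,\nu)\asymp\nu^{-\frac{1-3s}{1+s}}\quad\text{if }0<s<\tfrac13,\qquad\qquad
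\LL(K_s,\nu)\le C\quad\text{if }s\ge\tfrac13 .
\]
\end{thm}

\begin{proof}
\emph{Upper bound.} Let $\nu\le1$, $L=1+2C_0\rho$ and $\Lambda=(L/\nu)^{1/(1+s)}\ge1$. Let $\Gamma$ be the diagonal operator with entries $\Gamma_n=k_n^{1-s}$ for $k_n\le\Lambda$ and $\Gamma_n=0$ otherwise. Then $\nu k_n^2+L\Gamma_n\ge Lk_n^{1-s}$ for every $n$. Take
\[
g=-f-L\Gamma u .
\]
Since $|u_n|\le\|u\|_sk_n^{-s}$, every Galerkin approximation of the resulting equation satisfies
\begin{equation}\label{weighted}
\frac12\frac d{dt}\sum_n w_n|u_n|^2+\big(L-C_0\|u\|_s\big)\sum_n w_nk_n^{1-s}|u_n|^2\le0
\end{equation}
for all weights allowed in Lemma \ref{propB}.

With $w_n=k_n^{2s}$, this shows that $\|u\|_s$ cannot increase while it is at most $2\rho$. So $u(t)\in K_s$ for all $t$, and the factor in \eqref{weighted} is at least $L/2$. With $w_n=\min(k_n,\Lambda)^{1-s}$ we then obtain
\[
\int_0^T|L\Gamma u|^2dt\le L\sum_n w_n|u_n^0|^2\le L\rho^2\sup_n w_nk_n^{-2s}\le L\rho^2\Lambda^{(1-3s)_+}.
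\]
Both bounds pass to the Galerkin limit. That limit is a weak solution of \eqref{eq} with right side $-L\Gamma u\in L^\infty([0,T],H)$ and $u^0\in D(A)$, so it is a strong solution by \cite[Theorems 2 and 4]{CLT}. Hence $\LL\le2F^2T+2L\rho^2\Lambda^{(1-3s)_+}$.

\emph{Lower bound.} Let $s<1/3$. Fix a small $\eta\in(0,1)$, to be chosen below, and let $k=k_N$ be the largest wave number with $\nu k^{1+s}\le\eta$. Take $f=0$ and
\[
u_n^0=-\frac{i\rho}{\sqrt3}\,k_n^{-s}\quad\text{for }|n-N|\le1,\qquad u_n^0=0\quad\text{otherwise}.
\]
The functional $\ell(v)=(v,A^su^0)$ satisfies $\ell\le\rho^2=\ell(u^0)$ on $K_s$, and $|\ell(v)|\le Ck^s|v|$. By Lemma \ref{propB}(1),
\[
-\ell(B(u^0))=\big(\theta\lambda^{2s}+1-\theta-\lambda^{-2s}\big)\Big(\frac{\rho}{\sqrt3}\Big)^3k^{1-s}=:c_0k^{1-s},\qquad c_0>0 .
\]
Let $g$ be flow preserving, and put $t_1=\eta k^{s-1}$. For small $\nu$ we have $t_1\le T$. Suppose that $\int_0^{t_1}|g|\,dt\le\eta^2k^{-s}$. Since $u(t)\in K_s$, the components of $\nu Au+B(u)$ with $|n-N|\le3$ are at most $Ck^{1-2s}$. So $|u_n(t)-u_n^0|\le C\eta k^{-s}$ for these $n$ and $t\le t_1$. It follows that on $[0,t_1]$
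\[
|\ell(B(u))-\ell(B(u^0))|+\nu|\ell(Au)|\le C\eta k^{1-s},
\]
with $C$ independent of $\eta$. Integrating \eqref{eq} gives $\ell(u(t_1))-\rho^2\ge\eta(c_0-C\eta)$. This is positive once $\eta$ is small, which contradicts $u(t_1)\in K_s$. Therefore
\[
\int_0^T|g|^2dt\ge\frac{(\eta^2k^{-s})^2}{t_1}=\eta^3k^{1-3s}\ge c\,\nu^{-\frac{1-3s}{1+s}} .\qedhere
\]
\end{proof}

For the Navier--Stokes equations the analogous damping is $A^{3/4}$. The proof is the usual small-data estimate for fractional dissipation.

\begin{thm}\label{leastNS}
For the Navier--Stokes equations on $\mathbb T^3$ and every $\nu>0$,
\[
\LL(K_{\rm NS},\nu)\le2F^2T+C\rho^3 .
\]
\end{thm}

\begin{proof}
Integration by parts and the embedding $H^{3/4}\subset L^4$ give
\[
|(B(u),Au)|\le|\nabla u|\,\|\nabla u\|_{L^4}^2\le C_1|\nabla u|\,|A^{7/8}u|^2 .
\]
Take $g=-f-LA^{3/4}u$ with $L=2C_1\rho$. The Galerkin approximations satisfy
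\[
\frac12\frac d{dt}|\nabla u|^2+\nu|Au|^2+\big(L-C_1|\nabla u|\big)|A^{7/8}u|^2\le0 .
\]
As before they stay in $K_{\rm NS}$, and they are bounded in $L^2([0,T],D(A))$. Their limit is a strong solution in $K_{\rm NS}$ with
\[
\int_0^T|LA^{3/4}u|^2dt\le L^2\int_0^T|A^{7/8}u|^2dt\le L\rho^2 .\qedhere
\]
\end{proof}

\section{Invariant Balls}

We now turn to the normal cone feedback, beginning with a pointwise bound.

\begin{thm}\label{upper}
Let $s>0$ and $0<\nu\le1$. Every closed loop solution of the sabra model in $K_s$ with admissible data satisfies
\[
|g(t)|\le F+C\nu^{-\frac{(1-2s)_+}{1+s}}\qquad\text{for a.e. }t .
\]
\end{thm}

\begin{proof}
For a.e.\ $t$, the function $t'\mapsto(g(t),u(t'))$ has a minimum at $t'=t$, so $(g,du/dt)=0$. By \eqref{eq}, \eqref{mu} and Lemma \ref{propB}(2),
\[
|g|^2=(g,\nu Au+B(u)-f)\le F|g|+\mu\sum_n\big(C_0k_n|u_n|-\nu k_n^2\big)k_n^{2s}|u_n|^2 .
\]
Since $|u_n|\le\rho k_n^{-s}$, the terms with $k_n>\Lambda=(C_0\rho/\nu)^{1/(1+s)}$ are not positive. In the other terms we use $\mu k_n^{2s}|u_n|=|g_n|\le|g|$. This gives
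\[
|g|\le F+C_0\sum_{k_n\le\Lambda}k_n|u_n|^2\le F+C_0\rho^2\Lambda^{(1-2s)_+}.\qedhere
\]
\end{proof}

To show that this bound is attained we need stationary cascades. In the next lemma $y_j$ is the amplitude divided by its Kolmogorov value, $\ve_j$ is the damping rate in the same units, and $j=0$ marks the start of the dissipation range. The Fibonacci decay in that range is well known on a formal level \cite{SKL,Lvov}. We put
\[
\theta_*=\min(\theta,1-\theta),\qquad \sigma=\frac{3\theta_*}{1+\theta_*}\in(0,1],\qquad \delta=\frac{1-\theta}4,
\]
and let $\phi_0=\phi_1=1$, $\phi_j=\phi_{j-1}+\phi_{j-2}$.

\begin{lem}\label{cascade}
Let $(\ve_j)_{j\in\mathbb Z}$ be positive and nondecreasing, with $\ve_{-1}\ge1$ and $\sum_{j\le1}\ve_j^\sigma\le E$. Then the system
\begin{equation}\label{stat}
\ve_jy_j=\theta y_{j-2}y_{j-1}+(1-\theta)y_{j-1}y_{j+1}-y_{j+1}y_{j+2},\qquad j\in\mathbb Z,
\end{equation}
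has a positive solution such that
\[
C^{-1}\le y_j\le C\quad(j\le-1),\qquad\qquad y_j\le\delta^{\phi_j}\quad(j\ge0),
\]
where $C$ depends only on $\theta$ and $E$.
\end{lem}

\begin{proof}
In this proof all constants depend only on $\theta$ and $E$. Note that $\ve_1\le E^{1/\sigma}$.

\emph{Step 1: the dissipation range.} For $\tau\in(0,1)$ put $y_0=(1-\tau)\delta$ and $y_1=\tau\delta$. Given $z=(z_j)_{j\ge2}$ with $\theta\le z_j\le1$, define for $j\ge2$
\[
y_j=\frac{z_jy_{j-1}y_{j-2}}{\ve_j},\qquad
p_j=\frac{y_{j+1}}{y_{j-2}}=\frac{z_jz_{j+1}y_{j-1}^2}{\ve_j\ve_{j+1}} .
\]
Then $0<y_j\le\delta^{\phi_j}$, and the equations \eqref{stat} with $j\ge2$ become
\begin{equation}\label{fixed}
z_j=\theta+p_j(1-\theta-p_{j+1}).
\end{equation}
By induction, $p_j$ is a monomial with coefficient at most $1$, of degree $2\phi_{j-1}$ in $z$ and of the same degree in $(y_0,y_1)$. So $p_j\le\delta^2\le1-\theta$, and the right side of \eqref{fixed} lies in $[\theta,1]$. Moreover $p_j$ has Lipschitz constant at most $2\phi_{j-1}\delta^{2\phi_{j-1}}\le1/8$ with respect to the supremum norm of $z$, and it is Lipschitz in $\tau$ uniformly in $j$. By the contraction principle \eqref{fixed} has a solution, which depends continuously on $\tau$.

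\emph{Step 2: shooting.} For $j=1,0,-1,\dots$ we solve \eqref{stat} backwards,
\begin{equation}\label{back}
\theta y_{j-2}=\frac{\ve_jy_j+y_{j+1}y_{j+2}}{y_{j-1}}-(1-\theta)y_{j+1},
\end{equation}
for as long as the terms stay positive. We say that $\tau$ \emph{fails at} $m\le-1$ if $y_m\le0$ is the first term that is not positive.

We use the following observation. Let $m\le0$. Suppose that $y_m\to0^+$, while $y_{m+1}$ has a positive limit and $y_{m+2},y_{m+3}$ remain positive and bounded. Then \eqref{back} with $j=m+1$ gives $y_{m-1}\to+\infty$. Next, \eqref{back} with $j=m$ gives $\theta y_{m-2}\to-(1-\theta)\lim y_{m+1}<0$. So failure eventually occurs at $m-2$.

Consequently, if $\tau$ fails at $m$, then every nearby parameter fails at $m$ or at $m-2$. The set of parameters that fail at an even index and the set that fail at an odd index are therefore disjoint and open.

Both sets are nonempty. As $\tau\to1$, the observation applies with $m=0$ and gives failure at $-2$. As $\tau\to0$, the bound $y_2\le\delta y_1$ and \eqref{back} give $\theta y_{-1}\ge(\delta^{-1}-\delta)y_1>0$ and $y_{-1}\to0$. The observation then applies with $m=-1$ and gives failure at $-3$.

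Since $(0,1)$ is connected, some $\tau$ never fails. We fix it, and obtain a positive solution of \eqref{stat} on all of $\mathbb Z$.

\emph{Step 3: neighbouring transfers are comparable.} Define
\[
S_j=y_{j-1}y_jy_{j+1},\quad D_j=\ve_jy_j^2,\quad \Pi_j=S_{j+1}+\theta S_j,\quad r_j=\frac{S_j}{S_{j+1}}=\frac{y_{j-1}}{y_{j+2}} .
\]
Multiplying \eqref{stat} by $y_j$ gives the energy balance
\begin{equation}\label{balance}
D_j=\theta S_{j-1}+(1-\theta)S_j-S_{j+1}=\Pi_{j-1}-\Pi_j .
\end{equation}
In particular $\Pi_j\ge D_0+D_1\ge\delta^2/2$ for $j\le-1$, and $\Pi_{-1}=D_0+D_1+\Pi_1\le C$.

Let $r_*=2/(1-\theta)$. If $r_j\ge r_*$, then \eqref{balance} yields
\begin{equation}\label{large}
D_j\ge\theta S_{j-1}+S_j/r_* .
\end{equation}
On the other hand, since $\ve$ is nondecreasing,
\[
D_j\le r_{j+1}^2D_{j+3}\le r_{j+1}^2\Pi_{j+1}\le(r_{j+1}^2+r_{j+1})S_{j+1}.
\]
So $r_j\ge r_*$ implies $r_{j+1}^2+r_{j+1}\ge r_j/r_*$. Hence there is $r^*=r^*(\theta)$ such that $r_j\ge r^*$ forces $r_j,r_{j+1},r_{j+2}\ge r_*$. In that case \eqref{large} gives
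\[
\ve_j\ve_{j+1}\ve_{j+2}S_{j+1}^2=D_jD_{j+1}D_{j+2}\ge\frac{\theta^2}{r_*}S_j^2S_{j+1}.
\]
If also $j\le-1$, this says $r_jS_j\le C\ve_1^3\le C$, while $S_j\ge\Pi_j/2\ge\delta^2/4$. We conclude that $r_j\le C$ for all $j\le-1$. Since $D_j>0$, \eqref{balance} also gives $1/r_j<\theta r_{j-1}+1-\theta$. Therefore
\begin{equation}\label{comp}
r_j\asymp1,\qquad S_j\asymp S_{j+1}\asymp\Pi_j\ge c\qquad(j\le-1).
\end{equation}

\emph{Step 4: a maximum principle.} Put $d_j=D_j/S_{j+1}$. By \eqref{balance} and \eqref{comp},
\begin{equation}\label{d}
d_j\le C\quad(j\le-1),\qquad\qquad d_jd_{j+1}d_{j+2}\le C\ve_{j+2}^3\quad(j\le-3).
\end{equation}
By \eqref{stat} and the inequality between the arithmetic and geometric means,
\[
(1+d_j)y_{j+1}y_{j+2}=y_{j-1}\big(\theta y_{j-2}+(1-\theta)y_{j+1}\big)\ge y_{j-1}\,y_{j-2}^\theta\, y_{j+1}^{1-\theta}.
\]
In terms of $Q_j=y_j^\theta y_{j+1}$ this reads
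\begin{equation}\label{Q}
Q_{j-2}\le(1+d_j)Q_{j+1}.
\end{equation}
Let $M_j=\max(Q_{j-1},Q_j,Q_{j+1})$. We claim that
\begin{equation}\label{M}
M_{j-1}\le\big(1+C\ve_{j+2}^\sigma\big)M_j\qquad(j\le-3).
\end{equation}
We may assume $M_{j-1}>M_j$. Then $Q_{j-1}<Q_{j-2}\le CQ_{j+1}$, by \eqref{Q} and \eqref{d}. Since $y_{j-1}\asymp y_{j+2}$, this gives $y_j\le Cy_{j+1}^\theta y_{j+2}^{1-\theta}$. Using the monotonicity of $\ve$, then \eqref{comp} and \eqref{d}, we find
\[
d_j\le Cd_{j+1}^\theta d_{j+2}^{1-\theta}\le C(d_{j+1}d_{j+2})^{\theta_*}.
\]
Multiplying by $d_j^{\theta_*}$ gives $d_j^{1+\theta_*}\le C\ve_{j+2}^{3\theta_*}$, that is, $d_j\le C\ve_{j+2}^\sigma$. Now \eqref{M} follows from \eqref{Q}.

To start the induction, note that $y_{-1}^2\le D_{-1}\le\Pi_{-2}\le C\Pi_{-1}\le C$. Also $y_{-2}=r_{-1}y_1$, $y_{-3}=r_{-2}y_0$ and $y_{-4}=r_{-3}y_{-1}$ are bounded. So $M_{-3}\le C$, and \eqref{M} gives $M_j\le Ce^{CE}$ for all $j\le-3$. Finally,
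\[
y_j^{\theta+1/\theta-1}=Q_jQ_{j-1}^{1/\theta}/S_j,\qquad\qquad y_j=S_j/(y_{j-1}y_{j+1}).
\]
As $S_j\ge c$, the first identity bounds $y_j$ from above for $j\le-3$. The second then bounds it from below for $j\le-1$.
\end{proof}

We can now prove the main result for the shell model.

\begin{thm}\label{main}
For the sabra model with parameters \eqref{range} and $s>0$, the cost $\NN(K_s,\nu)$ stays bounded as $\nu\to0$ if and only if $s\ge1/2$. For all sufficiently small $\nu$,
\begin{gather*}
\NN(K_s,\nu)\asymp\nu^{-\frac{2-4s}{1+s}}\qquad\text{if }\tfrac13<s<\tfrac12,\\
c\,\nu^{-1/2}\,|\log\nu|^{-9/4-2/\sigma}\le\NN(K_{1/3},\nu)\le C\nu^{-1/2}.
\end{gather*}
These two lower bounds are attained by stationary closed loop solutions, whose forces act only on the first three shells and tend to zero as $\nu\to0$.
\end{thm}

\begin{proof}
All the upper bounds follow from Theorem \ref{upper}. For $s<1/3$ the cost is unbounded by \eqref{LN} and Theorem \ref{least}. So let $1/3\le s<1/2$.

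Let $N$ be a large integer, to be chosen below. Put $J=1$ if $s>1/3$ and $J=N$ if $s=1/3$, and set
\[
U=\nu k_{N-1}^{4/3},\qquad\qquad \mu=J^{-1/\sigma}Uk_N^{2/3-2s}.
\]
For $j\ge1-N$ define
\[
\ve_j=\frac{\nu k_{N+j}^2+\mu k_{N+j}^{2s}}{Uk_{N+j}^{2/3}}=\lambda^{4(j+1)/3}+J^{-1/\sigma}\lambda^{(2s-2/3)j},
\]
and for $j\le-N$ put $\ve_j=2^{j+N-1}\ve_{1-N}$. This sequence satisfies the hypotheses of Lemma \ref{cascade}, with $E$ independent of $N$ and $\nu$. Let $y$ be the solution given by the lemma, and put
\[
x_n=Uk_n^{-1/3}y_{n-N},\qquad n\ge1 .
\]
By Lemma \ref{propB}(1) and \eqref{stat}, the state $u=-ix\in D(A)$ satisfies
\begin{equation}\label{steady}
\big(\nu Au+B(u)+\mu A^su\big)_n=0\qquad(n\ge3).
\end{equation}
The bounds on $y$ give
\[
\|u\|_s^2=U^2k_N^{2s-2/3}\sum_{j\ge1-N}\lambda^{(2s-2/3)j}y_j^2\le C_2J\nu^2k_N^{2+2s},
\]
with $C_2$ independent of $N$ and $\nu$. We choose the largest $N$ for which the right side is at most $\rho^2$. Then
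\[
N\asymp|\log\nu|,\qquad k_N\asymp(J\nu^2)^{-\frac1{2+2s}},\qquad U\asymp J^{-1/2}k_N^{1/3-s}.
\]
In particular $U\to0$ as $\nu\to0$.

Now increase $x_1$, leaving the other components unchanged, until $\|u\|_s=\rho$. Equation \eqref{steady} remains true for $n\ge4$. Hence
\[
f:=\nu Au+B(u)+\mu A^su
\]
is supported on the first three shells. We have $x_1\le\rho$, $x_2,\dots,x_5\le CU$ and $\nu,\mu\le U$, and $B(u)$ contains no term $x_1^2$. So $|f|\le CU$, and the data $(u,f)$ are admissible for small $\nu$.

By \eqref{mu}, the constant pair $u$, $g=-\mu A^su$ is the closed loop solution for these data. Since $y_{-1}\ge c$,
\[
|g|\ge\mu k_{N-1}^{2s}x_{N-1}\ge cJ^{-1/\sigma}U^2k_N^{1/3}\ge cJ^{-1-1/\sigma}k_N^{1-2s}.
\]
Squaring and inserting the value of $k_N$ gives both lower bounds.
\end{proof}

Our last theorem concerns the Navier--Stokes equations, and should be compared with Theorem \ref{leastNS}. In place of a stationary cascade we use a time-periodic flow whose enstrophy oscillates. A weak force slowly lifts the peak of the oscillation above the level $\rho^2$, and the feedback removes the excess in a short pulse. The flow is a cut-off version of a planar flow that transports its third component, a classical reduction \cite{MB}.

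\begin{thm}\label{NS}
For the Navier--Stokes equations on $\mathbb T^3$ and all sufficiently small $\nu$,
\[
\NN(K_{\rm NS},\nu)\ge c\,\nu^{-1/16}.
\]
\end{thm}

\begin{proof}
Put $h=\nu^{1/16}$, $R=h^{-3}$ and $\Omega=R^{3/2}$. In Steps 1 to 3 we work on a large torus $(\mathbb R/2\pi\ell^{-1}\mathbb Z)^3$, where $\ell^{-1}\ge R$. The constants do not depend on $\ell$. We write $x=(x',x_3)$.

\emph{Step 1: an approximate Euler flow.} Let $\psi=\cos x_1+4\cos x_2$ and
\[
v=(\partial_2\psi,-\partial_1\psi,0)=(-4\sin x_2,\sin x_1,0).
\]
Then $v\cdot\nabla v=\nabla(4\cos x_1\cos x_2)$. Fix $\chi\in C_c^\infty((-2,2)^3)$ equal to $1$ on $[-1,1]^3$, put $\chi_R=\chi(\cdot/R)$, and define
\[
X=\big(\partial_2(\chi_R\psi),-\partial_1(\chi_R\psi),0\big).
\]
Then $X\cdot\nabla X-\nabla(4\chi_R^2\cos x_1\cos x_2)=O(1/R)$ pointwise, so $|B(X)|\le C\Omega/R$.

Near each point $p\in(2\pi\mathbb Z)^2$, the horizontal part of $v$ equals $M(x'-p)+O(|x'-p|^3)$, where
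\[
M=\begin{pmatrix}0&-4\\1&0\end{pmatrix},\qquad
e^{tM}=\begin{pmatrix}\cos2t&-2\sin2t\\ \frac12\sin2t&\cos2t\end{pmatrix}.
\]
Fix nonzero functions $\varphi\in C_c^\infty(0,1)$ and $\zeta\in C_c^\infty(-1,1)$. For $\xi\in\mathbb R^2$ put
\[
\Phi(t,\xi)=\xi\,\varphi(|e^{-tM}\xi|),\qquad \vartheta=\operatorname{div}_\xi\Phi .
\]
These functions have period $\pi/2$ in $t$ and vanish for $|\xi|\ge2$. Moreover $\vartheta(t,\xi)=\vartheta(0,e^{-tM}\xi)$, and $\vartheta(0,\cdot)$ is radial and nonzero. Hence
\begin{equation}\label{theta}
\partial_t\vartheta+M\xi\cdot\nabla\vartheta=0,\qquad
\int|\nabla\vartheta(t)|^2d\xi=\Big(1+\frac98\sin^22t\Big)\int|\nabla\vartheta(0)|^2d\xi .
\end{equation}
With $\xi_p=(x'-p)/h$, define
\[
Y=(Y',Y_3)=\sum_p\Big(-\frac hR\,\zeta'\Big(\frac{x_3}R\Big)\Phi(t,\xi_p),\ \ \zeta\Big(\frac{x_3}R\Big)\vartheta(t,\xi_p)\Big),
\]
where $p$ runs over $(2\pi\mathbb Z)^2\cap[-R/2,R/2]^2$. Let $w=X+Y$. This field is divergence free and compactly supported, so it has mean zero.

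The support of $Y$ has measure at most $C\Omega^2h^2$, and on it $X=v$. Pointwise, $Y_3=O(1)$ and $Y'=O(h/R)$. Each horizontal derivative of $Y$ costs a factor $1/h$, and each vertical derivative gains a factor $1/R$. By \eqref{theta},
\[
\partial_tY_3+X\cdot\nabla Y_3=O(h^2).
\]
The terms $\partial_tY'$, $X\cdot\nabla Y'$, $Y\cdot\nabla X$ and $Y\cdot\nabla Y$ are all $O(1/R)$. Therefore
\begin{equation}\label{res}
|\partial_tw+B(w)|\le C\Omega h^3 .
\end{equation}
The same count gives
\begin{gather}
|Aw|\asymp\Omega h^{-1},\qquad |A^2w|\le C\Omega h^{-3},\qquad |\nabla\partial_3w|\le C\Omega/R,\label{norms}\\
\|\nabla w_1\|_{L^\infty}+\|\nabla w_2\|_{L^\infty}\le C,\qquad \|\nabla w_3\|_{L^\infty}\le Ch^{-1}.\label{sup}
\end{gather}
In $|\nabla w|^2$, all terms other than $|\nabla X|^2$ and $|\nabla_{x'}Y_3|^2$ are $O(\Omega^2h^2/R)$. So, by \eqref{theta},
\begin{equation}\label{ens}
\Omega^{-2}|\nabla w(t)|^2=a_0+a_1\sin^22t+O(h^5),
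\end{equation}
where $a_0\asymp1$ and $a_1\asymp1$ do not depend on $t$ or $\ell$.

\emph{Step 2: cutting off the peak of the enstrophy.} For $\beta\ge0$ put
\[
Z(t,\beta)=\Omega^{-2}\big|\nabla e^{-\beta h^2A}w(t)\big|^2,\qquad\qquad Z_*=a_0+a_1(1-h^2).
\]
We have $\partial_\beta Z=-2h^2\Omega^{-2}|Ae^{-\beta h^2A}w|^2$. By \eqref{norms}, there is a constant $\beta_0>0$ such that
\begin{equation}\label{Aw}
|Ae^{-\beta h^2A}w|\asymp\Omega h^{-1}\quad\text{and}\quad-\partial_\beta Z\asymp1\qquad\text{for }0\le\beta\le\beta_0 .
\end{equation}
By \eqref{ens}, $Z(t,0)-Z_*=a_1(h^2-\cos^22t)+O(h^5)$.

For $t\in[0,\pi/2]$, let $\beta_*(t)$ be the least $\beta\ge0$ with $Z(t,\beta)\le Z_*$. For small $h$, the last two statements show that $\beta_*$ is Lipschitz, that it vanishes for $|t-\pi/4|\ge h$, and that $\bar\beta:=\max\beta_*\asymp h^2$.

Let $m(t)=\max_{[0,t]}\beta_*$. Fix a smooth nondecreasing function $\eta$ that equals $0$ on $[0,3\pi/8]$ and $1$ near $\pi/2$. Define
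\[
\beta(t)=m(t)-\bar\beta\,\eta(t),\qquad \tilde u=e^{-\beta(t)h^2A}w,\qquad \tilde g=-h^2m'(t)A\tilde u .
\]
Since $\beta(0)=\beta(\pi/2)=0$, the functions $\beta$, $\tilde u$ and $\tilde g$ extend with period $\pi/2$.

Because $\beta\ge\beta_*$, we have $|\nabla\tilde u|^2\le\Omega^2Z_*$ at all times. Where $m'>0$ we have $\beta=\beta_*>0$, so equality holds there. Thus $\tilde g$ is a normal cone feedback for the enstrophy ball of squared radius $\Omega^2Z_*$. The function $m$ increases by $\bar\beta$ within an interval of length $2h$. So \eqref{Aw} and the Cauchy--Schwarz inequality give
\begin{equation}\label{pulse}
\int_0^{\pi/2}|\tilde g|^2dt\ge c\,\Omega^2h^2\,\frac{\bar\beta^2}{2h}\ge c\,\Omega^2h^5 .
\end{equation}

\emph{Step 3: the force.} Let $0<\tilde\nu\le Ch^4$, and write $\tau=\beta(t)h^2\le Ch^4$. The pair $(\tilde u,\tilde g)$ solves \eqref{eq} with viscosity $\tilde\nu$ and force
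\[
\tilde f=e^{-\tau A}\big(\partial_tw+B(w)\big)+\big[B(e^{-\tau A}w)-e^{-\tau A}B(w)\big]+\big(\tilde\nu+h^2\bar\beta\eta'\big)A\tilde u .
\]
The terms containing $m'$ have cancelled, so $\tilde f$ is Lipschitz in time. The first and third terms have norm at most $C\Omega h^3$, by \eqref{res} and \eqref{norms}.

For the second term we use the heat flow form of the Constantin--E--Titi commutator, as in \cite{IO}. With $w^r=e^{r\Delta}w$,
\[
w^\tau\cdot\nabla w^\tau-e^{\tau\Delta}(w\cdot\nabla w)=-2\int_0^\tau e^{(\tau-r)\Delta}\sum_{i,j}\partial_iw^r_j\,\partial_j\partial_iw^r\,dr .
\]
The heat flow is a contraction in $L^2$ and in $L^\infty$. By \eqref{norms} and \eqref{sup}, the $L^2$ norm of the integrand is therefore at most $C\Omega h^{-1}$. Altogether,
\begin{equation}\label{force}
\sup_t|\tilde f(t)|\le C\Omega h^3 .
\end{equation}

\emph{Step 4: scaling.} Let $\alpha=\alpha_0h^{-3}$, where $\alpha_0$ is a small constant, and define $\ell$ by
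\[
\alpha^2\ell\,\Omega^2Z_*=\rho^2 .
\]
Then $\ell\asymp h^{15}$, so $\ell^{-1}\ge R$ for small $h$. Also $\tilde\nu:=\nu/(\alpha\ell)\asymp h^4$. On $\mathbb T^3$ put
\[
u(t,x)=\alpha\,\tilde u\Big(\frac{\alpha t}\ell,\frac x\ell\Big),\qquad
(f,g)(t,x)=\frac{\alpha^2}\ell\,(\tilde f,\tilde g)\Big(\frac{\alpha t}\ell,\frac x\ell\Big).
\]
Since $|\nabla u|^2=\alpha^2\ell|\nabla\tilde u|^2$, this is a closed loop solution in $K_{\rm NS}$ with viscosity $\nu$. By \eqref{force},
\[
|f|^2=\alpha^4\ell\,|\tilde f|^2\le C\alpha^2h^6=C\alpha_0^2 .
\]
Here $C$ does not depend on $\alpha_0$ once $h$ is so small that $\tilde\nu/\alpha_0\le Ch^4$; indeed $\tilde\nu=\alpha_0Z_*\rho^{-2}h^4$. So the data are admissible if $\alpha_0$ is small enough.

By \eqref{pulse}, the mean of $|g|^2$ over one period is at least $c\alpha^2h^5\ge c/h$. The period $\pi\ell/(2\alpha)$ tends to zero with $\nu$. Hence $\int_0^T|g|^2dt\ge c/h=c\nu^{-1/16}$.
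\end{proof}

We finish by returning to the two constraints considered in \cite{BD}.

\begin{ex}[Enstrophy]
For the sabra model and the ball $K_1$, Theorem \ref{upper} bounds the feedback independently of $\nu$. The same is true for the Navier--Stokes equations on the two-dimensional torus: there $(B(u),Au)=0$, and the first line of the proof of Theorem \ref{upper} gives $|g|\le F$. By Theorem \ref{NS}, no such bound holds in three dimensions. So on this question the enstrophy ball of the shell model does not predict the behaviour of the three-dimensional fluid. The balls $K_s$ with $1/3\le s<1/2$ are the ones that show the same gap.
\end{ex}

\begin{ex}[Helicity]
The set $K_{1/2}=\{\sum k_n|u_n|^2\le\rho^2\}$ is treated in \cite{BD} by penalization, on the ground that it is not invariant under $(I+\tau A)^{-1}$. As noted in Section 2, it is in fact invariant. So it can be preserved exactly, and Theorem \ref{upper} gives $|g(t)|\le F+C$ for all $\nu\le1$. By Theorem \ref{main}, the weight $k_n$ cannot be lowered to any smaller positive power. For instance, with the weight $k_n^{4/5}$ the feedback cost has order $\nu^{-2/7}$, while the least cost remains bounded.
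\end{ex}

\section{Conclusion}

For Sobolev balls in the sabra model with three-dimensional parameters, invariance can be enforced at a cost independent of the viscosity exactly when $s\ge1/3$. The normal cone feedback achieves this exactly when $s\ge1/2$. In between, a feedback that waits until the boundary is reached loses a power of the viscosity against a linear control that acts in advance. The same loss occurs for the enstrophy ball of the Navier--Stokes equations on $\mathbb T^3$.

Several questions remain. We have not determined the order of $\NN(K_s,\nu)$ for $s<1/3$, nor the logarithmic factor at $s=1/3$. We do not claim that the exponent $1/16$ is optimal, and the force in that example is bounded in $L^2$ but oscillates rapidly in space and time. Finally, our examples depend on the viscosity, as the worst-case costs allow. It would be interesting to know whether the feedback cost diverges for one fixed initial state and one fixed force.

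\end{document}
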